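# SEMI-INFINITE OPTIMIZATION UNDER SAMPLING NOISE: THE RATES $N^{-1/3}$ AND $N^{-2/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs whose constraints involve probabilities estimated from $N$ observations. Such perturbations are not Lipschitz in the index and fall outside second-order sensitivity theory. We assume that the unperturbed problem is smooth and has a unique solution, and that its multiplier has finitely many atoms, interior to the index set. We also assume a strict qualification condition, a strong second-order condition, and standard empirical process conditions. The shape of the contact set is not restricted. We obtain the limit law of the optimal solutions and a two-term expansion of the optimal value. The normalization is $N^{1/3}$ when the contact is nondegenerate at every atom. It is $N^{2/7}$ in all other cases, which include problems whose linearization has no solution.

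As an application, we find the limit law of the Tukey median for an open dense set of positive Schwartz densities. In dimension three or more there are open sets of such densities, arbitrarily close to the Gaussian, for which this estimator converges at the exact rate $N^{-1/3}$ rather than $N^{-1/2}$.

**Key words.** sensitivity analysis, semi-infinite programming, curvature term, sample average approximation, cube root asymptotics, halfspace depth

**AMS subject classifications.** 90C31, 90C34, 90C15, 62E20, 62H12

## 1. Introduction

We consider the semi-infinite problem

$$(P)\qquad \min_{x\in X}\{f(x): G(x,\omega)\ge0,\ \forall\omega\in\Omega\}$$

and its perturbations

$$(P_N)\qquad \min_{x\in X}\{f(x): G(x,\omega)+E_N(x,\omega)\ge0,\ \forall\omega\in\Omega\}.$$

Here $X\subset\mathbb R^n$ is compact and $\Omega$ is a compact metric space. The maps $f$ and $x\mapsto G(x,\cdot)\in C(\Omega)$ are $C^2$ near $X$, while $E_N$ is merely bounded. The case of main interest is

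$$G(x,\omega)=g(x,\omega)+\mathbb P(A(x,\omega)),\qquad E_N(x,\omega)=(\mathbb P_N-\mathbb P)(A(x,\omega)),\tag{1}$$

where $\mathbb P_N$ is the empirical measure of $N$ independent observations with law $\mathbb P$. Chance constraints, first-order stochastic dominance constraints [5], minimum Kolmogorov distance estimators and maximal depth estimators all lead to this form.

Bonnans and Cominetti [2] expanded the value and the solutions of semi-infinite programs along perturbations that are Lipschitz in $\omega$. They require quadratic growth of the constraint away from the contact set, a contact set made of finitely many points or intervals, and solvability of the linearized problem. They single out two open questions: more general contact sets, and a linearized problem without solutions. Contact manifolds with quadratic growth were treated later in [3], [4].

Expansions of this kind are the usual route to $\sqrt N$ limit laws in stochastic programming [17]. For (1), however, the perturbation behaves like a Brownian path. The curvature function of [2] is an upper limit of the squared negative part of the perturbation divided by the constraint, and for such a path it is infinite. If a continuum of constraints is binding, the linearized problem may also fail to have a solution with probability one (see §7). Sampling thus leads directly to the cases that the theory excludes.

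We give a theory for these cases. Under the hypotheses of §2 and §5, the solutions of $(P_N)$ have a limit law, given by a random problem on the critical cone. Only two normalizations occur. The second, $N^{2/7}$, covers every degeneracy of the contact at the atoms of the multiplier, from an isolated quartic zero to a continuum or a Cantor set.

The exponent $1/3$ is well known in statistics. Kim and Pollard [9] developed the general theory for maximizers of an empirical mean, and we use their type of assumptions and their peeling argument. Prakasa Rao's theorem on the Grenander estimator [14] concerns a particular linear semi-infinite program in two variables. Mixed rates are studied in [15], and cube root rates for misspecified moment models in [8]. Our use of stationary increments goes back to Groeneboom [7]. For sampled minimax problems, first-order limit laws are known for the value [18], and for minimum distance estimators when the model is correct [13]. We know of no earlier general limit theorem for solutions in the present setting, nor of an earlier treatment of the degenerate case.

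The result has a consequence for the Tukey median. Limit laws at rate $\sqrt N$ were proved for it in [12], [1], [11], under symmetry or related conditions. We show that from dimension three on, this rate fails on open sets of smooth positive densities.

In §2 we state the hypotheses and introduce the limit problem. Sections 3 and 4 contain matching upper and lower estimates and are deterministic. Section 5 treats sampling noise, and §6 the geometry of the halfspace median. The main results are assembled in §7.

## 2. Qualification and rough perturbations

We write $v(\cdot)$ and $S(\cdot)$ for the value and the solution set of a problem. The letters $K$ and $c$ denote positive constants that may change from line to line. Our first hypothesis is

**(H1)** $S(P)=\{x_0\}$, and $x_0$ is interior to $X$.

Let $Z_0:=\{\omega:G(x_0,\omega)=0\}$ be the contact set, and put $b_d(\omega):=G'_x(x_0,\omega)d$.

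**(H2)** There are distinct points $\omega_1,\dots,\omega_k\in Z_0$, called *atoms*, and numbers $\mu_i>0$ such that $\mathcal L:=f-\sum_i\mu_iG(\cdot,\omega_i)$ satisfies $\mathcal L'(x_0)=0$. Near each atom, $\Omega$ is a $C^\infty$ manifold without boundary, possibly of dimension zero, and $G$ is $C^\infty$ near $(x_0,\omega_i)$.

The splitting lemma [6] gives coordinates $(y,z)$ centered at $\omega_i$ in which

$$G(x_0;y,z)=\pi_i(y)+\tfrac12|z|^2,\qquad \pi_i(y)=O(|y|^3).$$

Since $\pi_i\ge0$, its cubic terms vanish. Hence $\pi_i(y)=p_i(y)+O(|y|^5)$, where $p_i$ is a nonnegative quartic form, possibly zero. We fix such coordinates. An atom is *nondegenerate* if it has no $y$ variables. Set

$$c_i(d):=\nabla_zb_d(\omega_i),\qquad H_i(d):=\nabla_y^2b_d(\omega_i),\qquad Jd:=\big(b_d(\omega_i),\nabla_yb_d(\omega_i)\big)_{i\le k},$$

$$T:=\ker J,\qquad C:=\{d\in T: b_d\ge0\text{ on }Z_0\}.$$

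We use the following strict qualification and second-order conditions.

**(SQ)** The map $J$ is onto. There exists $\bar d\in T$ such that $b_{\bar d}>0$ on $Z_0\setminus\{\omega_1,\dots,\omega_k\}$ and every $H_i(\bar d)$ is positive definite.

**(SOC)** $q(d):=\mathcal L''(x_0)dd+\sum_i\mu_i|c_i(d)|^2>0$ for all $d\in T\setminus\{0\}$.

If $Z_0$ is finite and the atoms are nondegenerate, (SQ) is the strict Mangasarian–Fromovitz condition, which is equivalent to uniqueness of the multiplier [10]. In general, (SQ) also asks that the decision variables act on the slope and the curvature of the constraint in the degenerate directions.

We now describe the perturbations. Let $r=r_N\to0$ be positive, and define

$$B_i^N(d,y,z):=r^{-2}\big[E_N(x_0+rd;\sqrt r\,y,rz)-E_N(x_0,\omega_i)\big].$$

**(R1)** $\sup|E_N|=o(r)$.

**(R2)** $|B_i^N(d,y,z)|\le K(1+|d|+|y|+|z|)$ whenever $(rd,\sqrt r\,y,rz)$ lies in a fixed neighborhood of $0$.

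**(R3)** $B_i^N(d,y,z)\to U_i(y)+V_i(d,z)$ uniformly on compact sets, where $U_i,V_i$ are continuous and vanish at the origin.

The first-order variation of the cost will be $\ell_N:=-\sum_i\mu_iE_N(x_0,\omega_i)$. To describe the next term, let

$$\varphi_i(d,y):=p_i(y)+\tfrac12H_i(d)yy+U_i(y),\qquad \psi_i(d,z):=\tfrac12|z|^2+c_i(d)\cdot z+V_i(d,z),$$

$$\Gamma_i(d):=\inf_\beta\sup_y\{-\beta\cdot y-\varphi_i(d,y)\},\qquad \Delta_i(d):=\sup_z\{-\psi_i(d,z)\}.$$

Thus $-\Gamma_i(d)$ is the value at $0$ of the closed convex envelope of $\varphi_i(d,\cdot)$. At a nondegenerate atom, $\Gamma_i=0$. The limit problem is

$$(Q)\qquad\min_{d\in C}M(d),\qquad M(d):=\tfrac12\mathcal L''(x_0)dd+\sum_i\mu_i\big(\Gamma_i(d)+\Delta_i(d)\big).$$

Completing the square in $z$ gives

$$M=\tfrac12q+Y+\sum_i\mu_i\Gamma_i,\qquad Y(d):=\sum_i\mu_i\sup_\zeta\big\{-\tfrac12|\zeta|^2-V_i(d,\zeta-c_i(d))\big\}.\tag{2}$$

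Conditions (H1), (H2), (SQ) and (SOC) are in force through §5.

**Lemma 2.1.** *Let $U_i,V_i$ be continuous, vanish at the origin, and have at most linear growth. Then $\Delta_i$ is continuous and $|Y(d)|\le K(1+|d|)$. The function $\Gamma_i$ is nonnegative, convex and lower semicontinuous, and $\Gamma_i(t\bar d)<\infty$ for $t>0$. Consequently $v(Q)$ is finite and $S(Q)$ is nonempty and compact.*

*Proof.* For $d$ in a bounded set, the supremum defining $\Delta_i$ may be restricted to a fixed ball. This gives continuity, and the bound on $Y$ is clear from (2).

Taking $y=0$ shows that $\Gamma_i\ge0$. The function minimized over $\beta$ is jointly convex and lower semicontinuous in $(d,\beta)$. Testing with $y$ equal to plus or minus a basis vector bounds $\beta$ on its sublevel sets, locally uniformly in $d$. Hence $\Gamma_i$ is convex and lower semicontinuous. It is finite at $t\bar d$ because $H_i(\bar d)$ is positive definite. Finally, $\bar d\in C$, and $M$ is coercive on $C$ by (SOC). □

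Both estimates start from the same expansion.

**Lemma 2.2.** *Assume (R3), and let $x_N=x_0+rd_N$ with $d_N\to d$. Put*

$$\alpha_i^N:=r^{-2}\big[rb_{d_N}(\omega_i)+E_N(x_0,\omega_i)\big]+\tfrac12G''_{xx}(x_0,\omega_i)dd,\qquad \beta_i^N:=r^{-1/2}\nabla_yb_{d_N}(\omega_i).$$

*Then, uniformly for $(y,z)$ in compact sets,*

$$r^{-2}(G+E_N)(x_N;\sqrt r\,y,rz)=\alpha_i^N+\beta_i^N\cdot y+\varphi_i(d,y)+\psi_i(d,z)+o(1).\tag{3}$$

*Moreover,*

$$f(x_N)=v(P)+\ell_N+r^2\Big[\tfrac12\mathcal L''(x_0)dd+\sum_i\mu_i\alpha_i^N+o(1)\Big].\tag{4}$$

*Proof.* At the point $\omega=(\sqrt r\,y,rz)$ we have

$$G(x_N,\omega)=G(x_0,\omega)+rb_{d_N}(\omega)+\tfrac12r^2G''_{xx}(x_0,\omega_i)dd+o(r^2).$$

The first term on the right is $r^2(p_i(y)+\frac12|z|^2)+o(r^2)$. The second is

$$rb_{d_N}(\omega_i)+r^2\big(\beta_i^N\cdot y+c_i(d)\cdot z+\tfrac12H_i(d)yy\big)+o(r^2).$$

Adding $E_N$ and using (R3) gives (3). For (4), write $f=\mathcal L+\sum_i\mu_iG(\cdot,\omega_i)$ and expand at $x_0$. □

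## 3. Upper estimates

The contact set may accumulate at an atom in an arbitrary way, so feasibility must be checked at every distance from the atoms. The direction $\bar d$ provides the necessary margin.

**Proposition 3.1.** *Under (R1)–(R3), $(P_N)$ is feasible for large $N$, and*

$$v(P_N)\le v(P)+\ell_N+r^2v(Q)+o(r^2).$$

*Proof.* Fix $d\in S(Q)$ and $\varepsilon>0$, and let $d_\varepsilon:=d+\varepsilon\bar d$. Choose $\beta_i$ attaining the infimum in $\Gamma_i(d)$ within $\varepsilon$, and set

$$\alpha_i:=\Gamma_i(d)+\Delta_i(d_\varepsilon)+2\varepsilon.$$

Since $\varphi_i(d_\varepsilon,\cdot)\ge\varphi_i(d,\cdot)$, we have

$$\alpha_i+\beta_i\cdot y+\varphi_i(d_\varepsilon,y)+\psi_i(d_\varepsilon,z)\ge\varepsilon\qquad\text{for all }y,z.\tag{5}$$

Using a linear right inverse of $J$, choose $e_N$ such that

$$b_{e_N}(\omega_i)=r^2\big(\alpha_i-\tfrac12G''_{xx}(x_0,\omega_i)d_\varepsilon d_\varepsilon\big)-E_N(x_0,\omega_i),\qquad \nabla_yb_{e_N}(\omega_i)=r^{3/2}\beta_i.$$

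By (R1), $e_N=o(r)$. For $x_N:=x_0+rd_\varepsilon+e_N$, Lemma 2.2 applies with limit direction $d_\varepsilon$, and with $\alpha_i^N=\alpha_i$ and $\beta_i^N=\beta_i$. We show that $x_N$ is feasible for large $N$. The constants below may depend on $\varepsilon$ but not on $N$.

*Step 1: a bound in the degenerate directions.* We claim that, for some $\delta>0$,

$$\pi_i(\sqrt r\,y)+rb_{d_\varepsilon}(\sqrt r\,y,0)\ge r^2(c|y|^2-K)\qquad\text{if }|\sqrt r\,y|\le\delta.\tag{6}$$

Since $\Gamma_i(d)<\infty$, we have $p_i(y)+\frac12H_i(d)yy\ge-K(1+|y|)$. Thus $H_i(d)\theta\theta\ge0$ for every unit vector $\theta$ with $p_i(\theta)=0$, and hence $H_i(d_\varepsilon)\theta\theta>0$ for these vectors. By compactness there is $c>0$ such that every unit vector satisfies

$$\tfrac12H_i(d_\varepsilon)\theta\theta\ge2c\qquad\text{or}\qquad p_i(\theta)\ge2c.$$

As $d_\varepsilon\in T$, we have $b_{d_\varepsilon}(y',0)=\frac12H_i(d_\varepsilon)y'y'+O(|y'|^3)$. Take $\delta$ small and $\theta=y/|y|$. In the first case the left side of (6) is at least $cr^2|y|^2$, because $\pi_i\ge0$. In the second it is at least $r^2(c|y|^4-K|y|^2)$. Both bounds imply (6).

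*Step 2: a fixed neighborhood of an atom.* Let $\omega=(\sqrt r\,y,rz)$ with $|\sqrt r\,y|<\delta$ and $|rz|<\delta$, decreasing $\delta$ if needed. Taylor's formula gives

$$G(x_N,\omega)\ge\pi_i(\sqrt r\,y)+rb_{d_\varepsilon}(\sqrt r\,y,0)+b_{e_N}(\sqrt r\,y,0)+r^2\big(\tfrac12|z|^2-K|z|-K\big),$$

$$b_{e_N}(\sqrt r\,y,0)\ge-E_N(x_0,\omega_i)-r^2\big(K+K|y|+K(|e_N|/r)|y|^2\big).$$

Together with (6) and (R2), these yield, for large $N$,

$$r^{-2}(G+E_N)(x_N,\omega)\ge\tfrac c2|y|^2+\tfrac12|z|^2-K(1+|y|+|z|).$$

The right side is positive outside a ball independent of $N$. Inside that ball the constraint holds for large $N$, by (3) and (5).

*Step 3: the remaining indices.* Let $\Omega'$ be the compact complement of these neighborhoods. On $\Omega'\cap Z_0$ we have $b_{d_\varepsilon}>0$. Hence $G(x_0,\cdot)+rb_{d_\varepsilon}\ge cr$ on $\Omega'$ for small $r$. The function $(G+E_N)(x_N,\cdot)$ differs from this one by $o(r)$ uniformly, so it is positive on $\Omega'$.

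Thus $x_N$ is feasible, and (4) gives

$$\limsup_N\frac{v(P_N)-v(P)-\ell_N}{r^2}\le\tfrac12\mathcal L''(x_0)d_\varepsilon d_\varepsilon+\sum_i\mu_i\alpha_i.$$

By continuity of $\Delta_i$, the right side tends to $M(d)$ as $\varepsilon\downarrow0$. □

## 4. Lower estimates and stability of solutions

**Lemma 4.1.** *Assume (R1) and (R3). Let $x_N=x_0+rd_N$ be feasible for $(P_N)$, with $d_N\to d$ and $f(x_N)\le v(P)+\ell_N+Kr^2$. Then $\alpha_i^N$ and $\beta_i^N$ are bounded, $d\in C$, and*

$$\liminf_N r^{-2}\big[f(x_N)-v(P)-\ell_N\big]\ge M(d).$$

*Proof.* The left side of (3) is nonnegative. Taking $y=z=0$ shows that each $\alpha_i^N$ is bounded below. By (4), $\sum_i\mu_i\alpha_i^N$ is bounded above, so each $\alpha_i^N$ is bounded. Taking $z=0$ and $y$ equal to plus or minus a basis vector then bounds $\beta_i^N$.

These bounds and (R1) give $Jd=0$. On $Z_0$, feasibility reads $rb_{d_N}+o(r)\ge0$. Hence $d\in C$.

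Pass to a subsequence that realizes the lower limit and along which $(\alpha_i^N,\beta_i^N)\to(\alpha_i,\beta_i)$. By (3),

$$\alpha_i+\beta_i\cdot y+\varphi_i(d,y)+\psi_i(d,z)\ge0\qquad\text{for all }y,z.$$

Therefore $\alpha_i\ge\Gamma_i(d)+\Delta_i(d)$, and (4) completes the proof. □

**Theorem 4.2.** *Assume (H1), (H2), (SQ), (SOC) and (R1)–(R3). Then*

$$v(P_N)=v(P)+\ell_N+r^2v(Q)+o(r^2).$$

*If $x_N$ is feasible and $o(r^2)$-optimal for $(P_N)$, then $(x_N-x_0)/r$ is bounded, its limit points belong to $S(Q)$, and*

$$G'_x(x_0,\omega_i)(x_N-x_0)=-E_N(x_0,\omega_i)+O(r^2).\tag{7}$$

*Proof.* By Proposition 3.1, such points $x_N$ exist and satisfy $f(x_N)\le v(P)+\ell_N+Kr^2$. By (R1), every limit point of $x_N$ solves $(P)$. Hence $x_N\to x_0$.

Suppose that $t=t_N:=|x_N-x_0|$ satisfies $t/r\to\infty$ along a subsequence. We may assume that $(x_N-x_0)/t\to d$, with $|d|=1$. By (R2), for $(d',y,z)$ in a compact set,

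$$t^{-2}\big|E_N(x_0+td';\sqrt t\,y,tz)-E_N(x_0,\omega_i)\big|\le K(r/t)^2(1+t/r)\to0.$$

So (R1) and (R3) hold at the scale $t$, with $U_i=V_i=0$. For these data, (2) gives $M\ge q/2$. Lemma 4.1 at the scale $t$ now yields $d\in C$ and $q(d)\le0$, contradicting (SOC).

Thus $(x_N-x_0)/r$ is bounded. Apply Lemma 4.1 along any convergent subsequence and compare with Proposition 3.1. This proves the expansion of the value and the assertion on limit points. Relation (7) expresses the boundedness of $\alpha_i^N$. □

## 5. Sampling noise

We now assume (1), with observations in a Euclidean space. Outer probabilities are understood where necessary. Near $(x_0,\omega_i)$ we use the coordinates $\tau=(x-x_0,y,z)$ and write $A_i(\tau)$ for $A(x,\omega)$. The following conditions are of the type used in [9].

**(S1)** The sets $A(x,\omega)$ form a Vapnik–Chervonenkis (VC) class, and $\{(\xi,x,\omega):\xi\in A(x,\omega)\}$ is Borel.

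**(S2)** For small $\delta$ there are Borel sets $D_i(\delta)$ containing $A_i(\tau)\triangle A_i(0)$ for all $|\tau|\le\delta$. They satisfy $\mathbb P(D_i(\delta))=O(\delta)$, and $\mathbb P(D_i(\delta)\cap D_j(\delta))=o(\delta)$ for $i\ne j$.

**(S3)** There are finite measures $\nu_i$ on the unit sphere such that, as $s\downarrow0$ and locally uniformly in $(\tau,\tau')$,

$$s^{-1}\mathbb P\big(A_i(s\tau)\triangle A_i(s\tau')\big)\to\sigma_i(\tau-\tau'),\qquad\sigma_i(\tau):=\int|\tau\cdot\theta|\,\nu_i(d\theta).$$

Let $\mathcal W_i$ be independent Gaussian white noises with intensities $\nu_i(d\theta)\,dt$. Let $B_i$ be the continuous version of

$$B_i(\tau)=\int\big(\mathbf 1_{\{t<\tau\cdot\theta\}}-\mathbf 1_{\{t<0\}}\big)\,\mathcal W_i(d\theta,dt).\tag{8}$$

The field $B_i$ has stationary increments, and $B_i(\tau)-B_i(\tau')$ has variance $\sigma_i(\tau-\tau')$. Let $\eta$ be a centered Gaussian vector, independent of these fields, with the same covariance as $(\mathbf 1_{A_i(0)})_{i\le k}$ under $\mathbb P$.

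We distinguish two cases, which determine the scales and the data of $(Q)$.

- **Case (a).** Every atom is nondegenerate. We take $r=s=N^{-1/3}$, $U_i=0$ and $V_i=B_i$.
- **Case (b).** Some atom is degenerate. We take $r=N^{-2/7}$, $s=\sqrt r$, $U_i(y)=B_i(0,y,0)$ and $V_i=0$.

In both cases $r^2=(s/N)^{1/2}$. On a ball $|s\tau|\le\delta_0$, with $\delta_0$ small and fixed, define

$$W_i^N(\tau):=(N/s)^{1/2}\big[(\mathbb P_N-\mathbb P)(A_i(s\tau))-(\mathbb P_N-\mathbb P)(A_i(0))\big].$$

Then $B_i^N=W_i^N$ in case (a), and $B_i^N(d,y,z)=W_i^N(sd,y,sz)$ in case (b).

**Lemma 5.1.** *Under (S1)–(S3), the quantities $\sqrt N\sup|E_N|$ and $\sup_\tau|W_i^N(\tau)|/(1+|\tau|)$ are bounded in probability. Moreover,*

$$\big(\sqrt N E_N(x_0,\omega_i),W_i^N\big)_{i\le k}\Rightarrow(\eta_i,B_i)_{i\le k}$$

*for uniform convergence on compact sets. The fields $B_i$ have at most linear growth almost surely.*

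*Proof.* We use two facts about VC-subgraph classes of bounded index [19, Lemmas 19.15 and 19.38, Theorem 19.28].

- If $F$ is an envelope of the class, then $\mathbb E\sup_h|\sqrt N(\mathbb P_N-\mathbb P)h|\le K\|F\|_{L^2(\mathbb P)}$.
- Let $h_{N,\tau}$ be indexed by a compact set, with envelopes bounded in $L^2(\mathbb P)$ and uniformly $o(\sqrt N)$. Suppose that the covariances converge, and that $\|h_{N,\tau_N}-h_{N,\tau'_N}\|_{L^2(\mathbb P)}\to0$ whenever $|\tau_N-\tau'_N|\to0$. Then $\sqrt N(\mathbb P_N-\mathbb P)h_{N,\tau}$ converges in law, for the supremum norm, to a continuous Gaussian process.

The first fact bounds $\sqrt N\sup|E_N|$. Apply it also to

$$h_{N,\tau}=s^{-1/2}\big(\mathbf 1_{A_i(s\tau)}-\mathbf 1_{A_i(0)}\big),\qquad|\tau|\le R,$$

with envelope $s^{-1/2}\mathbf 1_{D_i(Rs)}$. By (S2), $\mathbb E\sup_{|\tau|\le R}|W_i^N|\le K\sqrt R$. Dividing by $R$ and summing over $R=2^j$, $j\ge0$, gives the weighted bound.

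The second fact applies to the same functions, by (S3) and because $Ns\to\infty$. Their means are $O(\sqrt s)$, so (S3) identifies the limit as $B_i$. By (S2), the covariances between different atoms tend to zero, and those with $\sqrt NE_N(x_0,\omega_j)$ are $O(\sqrt s)$. This proves joint convergence. The weighted bound passes to the limit. □

It remains to show that $(Q)$ has a unique solution, and to see when that solution is nonzero. In case (a), $M$ is in general neither convex nor Gaussian, so the usual uniqueness arguments do not apply. Put

$$I_id:=(d,-c_i(d)),\qquad T_0:=\{d\in T:\sigma_i(I_id)=0\text{ for all }i\}.$$

The vector $-c_i(d)$ is the first-order displacement of the minimizer of $G(x,\cdot)$ near $\omega_i$. So $T_0$ is the subspace of directions along which the moving contact points meet no noise. Let $T_0^\perp$ be the space of linear forms on $T$ that vanish on $T_0$.

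**Lemma 5.2.** *In case (a), for every $\kappa\in T_0^\perp$, the random sets $S_\kappa:=\operatorname{argmin}_C(M-\kappa)$ and $S(Q)$ have mutually absolutely continuous laws.*

*Proof.* By linear algebra, $\kappa=\sum_i\mu_ih_i\circ I_i$, where $h_i$ is a linear form vanishing on the subspace $\{\sigma_i=0\}$. Such a form can be written as

$$h_i(\tau)=\int\gamma_i(\theta)\,\tau\cdot\theta\,\nu_i(d\theta)$$

with $\gamma_i$ bounded. Write $S[B]$ for the solution set of $(Q)$ built from the fields $B=(B_i)$.

Let $h_i(0,\zeta)=e_i\cdot\zeta$, and replace $B_i$ by $B_i+h_i$ in (2). After completing the square, $M$ becomes $M'-\kappa$ up to an additive constant. Here $M'$ is built from the fields $B_i(\cdot-(0,e_i))-B_i(0,-e_i)$, which have the same joint law as $B$. Hence $S[B+h]$ has the law of $S_\kappa$.

Define $h_i^R$ like $h_i$, but with $\tau\cdot\theta$ truncated to $[-R,R]$. Adding $h_i^R$ to (8) amounts to shifting the white noise by the square integrable function $\gamma_i(\theta)\mathbf 1_{\{|t|\le R\}}$. By the Cameron–Martin theorem, $B+h^R$ and $B$ have equivalent laws. So do $B+h-h^R$ and $B+h$.

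We have $h^R=h$ on the ball of radius $R$, and $|h^R(\tau)|\le K|\tau|$ uniformly in $R$. For a path $B$ of linear growth, the minimizers in $d$ and the corresponding maximizers in $\zeta$ therefore stay in a ball independent of $R$. It follows that, for large $R$,

$$S[B+h^R]=S[B+h],\qquad S[B+h-h^R]=S[B].$$

Letting $R\to\infty$ through the integers shows that $S[B]$ and $S[B+h]$ have the same null events. □

**Proposition 5.3.** *Almost surely, $(Q)$ has a unique solution $d^*$. In addition:*

(i) *In case (a), if $T_0\ne T$, then $d^*\ne0$ with positive probability. If $C=T$ and $T_0=\{0\}$, then $d^*$ has a density on $T$.*

(ii) *In case (b), if $\sigma_j(0,e,0)>0$ for some $j$ and $e$, then $d^*\ne0$ almost surely.*

*Proof.* Existence follows from Lemmas 2.1 and 5.1.

*Case (a).* For each path, the concave function $\kappa\mapsto\min_C(M-\kappa)$ is differentiable almost everywhere on $T_0^\perp$. At a point of differentiability, all elements of $S_\kappa$ agree modulo $T_0$. Along $T_0$ the functions $Y$ and $\kappa$ are constant and $q$ is strictly convex. So $S_\kappa$ is a singleton for almost every $\kappa$. By Fubini's theorem, some $S_\kappa$ is almost surely a singleton. By Lemma 5.2, so is $S(Q)$.

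The atoms are isolated in $Z_0$, so $\bar d$ is interior to $C$ relative to $T$. If $T_0\ne T$, choose $d\in C\setminus T_0$, and then $\kappa\in T_0^\perp$ with $\kappa(d)$ large. With positive probability $M(d)-\kappa(d)<M(0)$, and then $0\notin S_\kappa$. Lemma 5.2 transfers this to $S(Q)$.

Suppose that $C=T$ and $T_0=\{0\}$. For $e\in T$, choose $\kappa$ so that $\frac12q(d)-\kappa(d)=\frac12q(d-e)-\frac12q(e)$. By stationarity of the increments, the minimizer of $M-\kappa$ has the law of $d^*+e$. If $\mathcal N\subset T$ is Lebesgue null, Fubini's theorem gives $e$ with $\Pr(d^*+e\in\mathcal N)=0$. By Lemma 5.2, $\Pr(d^*\in\mathcal N)=0$.

*Case (b).* Here $Y=0$, so $M=\frac12q+\sum_i\mu_i\Gamma_i$ is strictly convex on its domain in $C$. This gives uniqueness.

Under the assumption in (ii), $t\mapsto U_j(te)$ is a two-sided Brownian motion. By the law of the iterated logarithm, almost surely some $t$ satisfies

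$$p_j(te)+\tfrac12\big(U_j(te)+U_j(-te)\big)<0.$$

Testing with $y=\pm te$ gives $\Gamma_j(0)>0$.

The function $\gamma(t):=\sum_i\mu_i\Gamma_i(t\bar d)$ is convex on $[0,\infty)$ and finite for $t>0$. It tends to zero at infinity, because $U_i(y)\ge-\varepsilon-K_\varepsilon|y|^2$ for every $\varepsilon>0$. Since $\gamma(0)>0$, either $\gamma(0)=\infty$ or $\gamma(t)\le\gamma(0)-ct$ for small $t$. In both cases $M(t\bar d)<M(0)$ for small $t>0$. □

## 6. The halfspace median

Let $m\ge2$, and let $\mathcal D$ be the set of positive probability densities in the Schwartz space of $\mathbb R^m$, with the induced topology. For $a\in\mathbb R^m$ and $\omega\in\Omega:=S^{m-1}$, put

$$A(a,\omega):=\{\xi:\omega\cdot(\xi-a)\ge0\},\qquad D(a):=\min_\omega\mathbb P(A(a,\omega)).$$

A *Tukey median* is a maximizer of the depth $D$. Finding one is a problem of the form $(P)$, with

$$x=(a,t),\qquad f=-t,\qquad G=\mathbb P(A(a,\omega))-t.$$

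The function $G$ is smooth and depends continuously on the density $\rho\in\mathcal D$, together with all its derivatives on compact sets.

For $3\le k\le m+1$, we say that $\rho$ has *type $k$* if there is a point $a_0$ with the following properties. The function $\mathbb P(A(a_0,\cdot))$ has exactly $k$ global minimizers $\omega_i$. Its Hessians $R_i$ at these points are positive definite. The $\omega_i$ are the vertices of a $(k-1)$-simplex containing $0$ in its relative interior.

Let $\rho_i>0$ be the integral of $\rho$ over the hyperplane $a_0+\omega_i^\perp$. There are unique $\mu_i>0$ with

$$\sum_i\mu_i=1,\qquad\sum_i\mu_i\rho_i\omega_i=0.\tag{9}$$

**Lemma 6.1.** *If $\rho$ has type $k$, then $a_0$ is its unique median. For a large compact neighborhood $X$ of $(a_0,D(a_0))$, conditions (H1), (H2), (SQ), (SOC) and (S1)–(S3) hold, and we are in case (a). Moreover $T_0=\{0\}$, and $C=T$ is identified with $\{\omega_1,\dots,\omega_k\}^\perp$.*

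*Proof.* Let $a\ne a_0$. If $\omega_i\cdot(a-a_0)>0$ for some $i$, then $D(a)<D(a_0)$ because $\rho>0$. Otherwise (9) forces $a-a_0$ to be orthogonal to every $\omega_i$. Then $\mathbb P(A(a,\cdot))$ equals $D(a_0)$ at $\omega_1$ and has gradient $-\rho_1(a-a_0)\ne0$ there. Again $D(a)<D(a_0)$. This proves (H1), and (9) gives (H2).

The gradients of the active constraints are $(-\rho_i\omega_i,-1)$. Any linear relation among the $\rho_i\omega_i$ is a multiple of the one in (9), so these gradients are independent. Thus (SQ) holds with $\bar d=0$, and

$$C=T=\{(d,0):d\perp\omega_1,\dots,\omega_k\}.$$

For such $d$ we have $G''_{xx}(x_0,\omega_i)dd=0$. The derivative of $b_d$ at $\omega_i$ in a tangent direction $w$ is $-\rho_id\cdot w$. Hence

$$q(d)=\sum_i\mu_i\rho_i^2\,d\cdot R_i^{-1}d,$$

which proves (SOC).

Halfspaces satisfy (S1). For (S2), take

$$D_i(\delta)=\{\xi:|\omega_i\cdot(\xi-a_0)|\le K\delta(1+|\xi-a_0|)\}.$$

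As $k\ge3$, no two of the $\omega_i$ are parallel. Rapid decay of $\rho$ then gives $\mathbb P(D_i(\delta))=O(\delta)$ and $\mathbb P(D_i(\delta)\cap D_j(\delta))=O(\delta^2)$ for $i\ne j$.

Move $a_0$ by $sd$ and $\omega_i$ by $sw+O(s^2)$. Above the point $a_0+\xi'$, with $\xi'\perp\omega_i$, the bounding hyperplane then has height

$$s(\omega_i\cdot d-w\cdot\xi')+O\big(s^2(1+|\xi'|)\big).$$

Dominated convergence gives (S3), with

$$\sigma_i(d,w)=\int_{\omega_i^\perp}|\omega_i\cdot d-w\cdot\xi'|\,\rho(a_0+\xi')\,d\xi'.\tag{10}$$

For $d\ne0$ in $T$, the contact point moves in the direction $w=\rho_iR_i^{-1}d\ne0$, and (10) is positive. So $T_0=\{0\}$. □

**Lemma 6.2.** *The densities of each type form an open subset of $\mathcal D$, whose closure contains every centrally symmetric element of $\mathcal D$. The union of these open sets is dense.*

*Proof.* Let $\rho$ have type $k$. Consider the equations

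$$\nabla_\omega G(x,\omega_i)=0,\qquad G(x,\omega_i)=0,\qquad f'(x)=\sum_i\mu_iG'_x(x,\omega_i)$$

in the unknowns $x,\mu_i,\omega_i$. Since $R_i$ is invertible, we may eliminate $\omega_i$. The Jacobian of the remaining system is invertible by (SQ) and (SOC). So the solution persists under small changes of $\rho$. The points $\omega_i$ remain affinely independent and remain the only minimizers, all nondegenerate, and (9) still holds with $\mu_i>0$. This proves openness.

For the other assertions we use the fact that the hemispherical transform

$$\tilde\chi\mapsto\chi,\qquad\chi(\omega)=\int_{\theta\cdot\omega\ge0}\tilde\chi(\theta)\,d\theta,$$

is a bijection of the odd $C^\infty$ functions on the sphere. (See [16]. On the circle this follows from Fourier series.)

Let $\rho\in\mathcal D$. Its depth is continuous, positive and vanishes at infinity, so it has a median $a_0$. Choose $\vartheta\in C_c^\infty(0,\infty)$ with $\int\vartheta(s)s^{m-1}ds=1$. For odd smooth $\chi$ and small $\varepsilon>0$, the function

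$$\rho(\xi)+\varepsilon\,\vartheta(|\xi-a_0|)\,\tilde\chi\Big(\frac{\xi-a_0}{|\xi-a_0|}\Big)$$

belongs to $\mathcal D$. This change of density adds $\varepsilon\chi$ to $\mathbb P(A(a_0,\cdot))$.

Suppose that $D(a_0)=1/2$, as happens under central symmetry. Then $\mathbb P(A(a_0,\cdot))$ is constant. Given $3\le k\le m+1$, take $k$ unit vectors forming a regular simplex centered at $0$. No two are antipodal, so some odd smooth $\chi$ has exactly these points as global minimizers, all nondegenerate. The perturbed density has type $k$.

Suppose that $D(a_0)<1/2$. The set $Z_0$ of minimizing normals is then disjoint from $-Z_0$. Its convex hull contains $0$. Otherwise some $d$ would satisfy $\omega\cdot d<0$ on $Z_0$, and a small move along $d$ would increase the depth. By Carathéodory's theorem, $0$ is in the relative interior of a simplex with vertices $\omega_1,\dots,\omega_k\in Z_0$, and necessarily $3\le k\le m+1$.

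Choose an odd smooth $\chi$ which, on a neighborhood of $Z_0$, is nonnegative and vanishes only at the $\omega_i$, with positive definite Hessians there. This is possible because $Z_0\cap(-Z_0)=\emptyset$. For small $\varepsilon$, the perturbed density has type $k$. □

## 7. Conclusion

Let $x_N$ be a measurable function of the sample. We call it an *approximate solution* if it is feasible for $(P_N)$ with probability tending to one and $f(x_N)-v(P_N)=o_P(r^2)$.

**Theorem 7.1 (main result).** *Consider the sampling model (1) under (H1), (H2), (SQ), (SOC) and (S1)–(S3). Put $r=N^{-1/3}$ if every atom is nondegenerate, and $r=N^{-2/7}$ otherwise. Let $(Q)$ have the random data specified in §5, and let $x_N$ be an approximate solution. Then $(Q)$ has almost surely a unique solution $d^*$, and, jointly,*

$$\frac{x_N-x_0}{r}\Rightarrow d^*,\qquad\frac{v(P_N)-v(P)-\ell_N}{r^2}\Rightarrow v(Q),$$

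$$\sqrt N\,G'_x(x_0,\omega_i)(x_N-x_0)\Rightarrow-\eta_i,\qquad\sqrt N\,\ell_N\Rightarrow-\sum_i\mu_i\eta_i.$$

*The vector $\eta$ is independent of $(d^*,v(Q))$. The rate $r$ is exact in the following cases.*

(a) *If every atom is nondegenerate and $T_0\ne T$, then $d^*\ne0$ with positive probability.*

(b) *If $\sigma_j(0,\cdot,0)\not\equiv0$ at some degenerate atom, then $d^*\ne0$ almost surely.*

*Proof.* The statements about $d^*$ are contained in Proposition 5.3.

Take any subsequence. By Lemma 5.1, along a further subsequence the following converge jointly in law: the two quantities bounded in probability in that lemma, the vector and the processes in that lemma, and the optimality error of $x_N$ divided by $r^2$ (set equal to $1$ if $x_N$ is infeasible). By the almost sure representation theorem [20, Theorem 1.10.4], we may realize the samples so that these convergences hold almost surely.

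Since $N^{-1/2}=o(r)$, almost every realization satisfies (R1). The relation between $B_i^N$ and $W_i^N$ gives (R2) and (R3), with the limits $U_i,V_i$ of §5. Theorem 4.2 and the uniqueness of $d^*$ yield the first two limits. The third follows from (7), since $r^2=o(N^{-1/2})$, and the fourth from the definition of $\ell_N$. The limit law does not depend on the subsequence. □

*Example.* Let $F$ be the uniform distribution function on $\Omega=[-1,1]$, and let $F_N$ be its empirical version. On the unit ball of $\mathbb R^3$, consider

$$\min\{x_1+x_2^2+x_3^2:\ x_1+x_2\omega+x_3\omega^2+F_N(\omega)-F(\omega)\ge0,\ \forall\omega\in\Omega\}.$$

Here $x_0=0$, every constraint is binding, and the only atom is $0$. The hypotheses hold with $\bar d=(0,0,1)$.

For the limiting Brownian bridge $W$, the linearized problem of [2] is

$$\min\{d_1:d_1+d_2\omega+d_3\omega^2+W(\omega)\ge0,\ \forall\omega\in\Omega\}.$$

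Its value is $-W(0)$. Almost surely it has no solution, because no parabola touches $W$ from below at $0$.

Theorem 7.1 shows that $N^{2/7}$ times the third coordinate of the sampled solution converges in law to the almost surely positive minimizer of

$$a\mapsto a^2-\operatorname{conv}_y\big(ay^2+U(y)\big)(0).$$

Here $U$ is a two-sided Brownian motion with variance $|y|/2$. Adding to the constraint a smooth nonnegative function of $\omega$ that is flat at $0$ leaves this limit unchanged. In this way, any closed set containing $0$ can be made the contact set.

**Theorem 7.2.** *Let $m\ge2$. The densities of types $3,\dots,m+1$ form nonempty open sets with dense union in $\mathcal D$, and each of these sets has the standard Gaussian density in its closure. Let $\rho$ have type $k$ and median $a_0$, and let $a_N$ be any measurable choice of sample Tukey median.*

(a) *If $k=m+1$, then $\sqrt N(a_N-a_0)$ is asymptotically normal.*

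(b) *If $k\le m$, then $N^{1/3}(a_N-a_0)$ converges in law to the unique minimizer, over $d\in\{\omega_1,\dots,\omega_k\}^\perp$, of*

$$\sum_{i=1}^k\mu_i\sup_{w\perp\omega_i}\big\{\rho_i\,d\cdot w-\tfrac12R_iww-B_i(w)\big\}.$$

*The $B_i$ are independent centered Gaussian fields with $B_i(0)=0$, whose increments have variance $\sigma_i(0,w-w')$, given by (10). The limit has a density on this subspace, of dimension $m+1-k$. In particular, $a_N$ is not $\sqrt N$-consistent.*

*Proof.* The first assertion is Lemma 6.2.

The sample depth converges uniformly to $D$, which vanishes at infinity. So with probability tending to one, all sample medians lie in a fixed ball. On that event, $a_N$ together with its sample depth solves $(P_N)$ for a fixed compact $X$. Lemma 6.1 allows us to apply Theorem 7.1.

If $k=m+1$, the vectors $G'_x(x_0,\omega_i)$ form a basis, and the third limit in that theorem gives (a). If $k\le m$, the computations in Lemma 6.1 identify $M$ with the displayed function; by (10), $B_i$ does not depend on $d\in T$. Proposition 5.3(i) gives the density. □

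**Concluding remarks.** Theorem 4.2 is deterministic and is not tied to the Brownian exponent. For instance, take a single atom of positive dimension and a perturbation $-u\,\mathrm{dist}(\omega,\omega_1)^h$, with $0<h<1$, $u\downarrow0$ and a Riemannian distance. The theorem applies with $r=u^{1/(2-h)}$ if the atom is nondegenerate, and with $r=u^{2/(4-h)}$ otherwise. Sampling corresponds to $h=1/2$ and $u=N^{-1/2}$.

The two questions of [2] are answered here for rough perturbations and under (SQ). We make no claim about them for smooth perturbations. Condition (SQ) leaves the contact set free, but it forces the multiplier to be unique, and (H2) excludes atoms on the boundary of $\Omega$. Problems with many multipliers are therefore not covered, and neither are problems whose variables cannot change the curvature of the constraint at a degenerate atom. We expect further exponents to appear in the latter case.

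## References

[1] Z.-D. Bai and X. He, *Asymptotic distributions of the maximal depth estimators for regression and multivariate location*, Ann. Statist., 27 (1999), pp. 1616–1637.

[2] J. F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces III: Semi-infinite optimization*, SIAM J. Control Optim., 34 (1996), pp. 1555–1567.

[3] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] D. Dentcheva and A. Ruszczyński, *Semi-infinite probabilistic optimization: First-order stochastic dominance constraint*, Optimization, 53 (2004), pp. 583–601.

[6] D. Gromoll and W. Meyer, *On differentiable functions with isolated critical points*, Topology, 8 (1969), pp. 361–369.

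[7] P. Groeneboom, *Brownian motion with a parabolic drift and Airy functions*, Probab. Theory Related Fields, 81 (1989), pp. 79–109.

[8] H. Hong and J. Li, *Rate-adaptive bootstrap for possibly misspecified GMM*, Econometric Theory, published online 2024.

[9] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

[10] J. Kyparisis, *On uniqueness of Kuhn–Tucker multipliers in nonlinear programming*, Math. Programming, 32 (1985), pp. 242–246.

[11] J.-C. Massé, *Asymptotics for the Tukey median*, J. Multivariate Anal., 81 (2002), pp. 286–300.

[12] D. Nolan, *On min-max majority and deepest points*, Statist. Probab. Lett., 43 (1999), pp. 325–333.

[13] D. Pollard, *The minimum distance method of testing*, Metrika, 27 (1980), pp. 43–70.

[14] B. L. S. Prakasa Rao, *Estimation of a unimodal density*, Sankhyā Ser. A, 31 (1969), pp. 23–36.

[15] P. Radchenko, *Mixed-rates asymptotics*, Ann. Statist., 36 (2008), pp. 287–309.

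[16] B. Rubin, *Inversion and characterization of the hemispherical transform*, J. Anal. Math., 77 (1999), pp. 105–128.

[17] A. Shapiro, *Asymptotic analysis of stochastic programs*, Ann. Oper. Res., 30 (1991), pp. 169–186.

[18] A. Shapiro, *Asymptotics of minimax stochastic programs*, Statist. Probab. Lett., 78 (2008), pp. 150–157.

[19] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
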